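# Limits of Separating Activity from Position in Dynamic Latent Space Poisson Network Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately node activity can be separated from latent position in the dynamic Poisson model of Jian, Cao and Ward, who proved that the two are identifiable. We consider $n$ nodes with bounded activities, bounded planar trajectories and exposure $\mu$ per dyad, and we place no lower bound on the spread of the configuration.

For large $n$, $1\le\mu\le n$, and cubic splines with $K\le\sqrt{n\mu}$ basis functions, the minimax mean absolute error has exact order $\sqrt{K/(n\mu)}$. This is $\sqrt K$ times the parametric rate, and one knot interval suffices to attain it. For Hölder trajectories of smoothness $s>1/4$, in the same range of $n$ and $\mu$, the order is $(n\mu)^{-2s/(4s+1)}$.

For fixed $n\ge11$ and $K\le\mu^{3/4}$, a different law holds. The four largest errors cannot be made uniformly small, while the fifth has exact order $K^{1/3}/\sqrt\mu$. All lower bounds hold under the identifiability conditions of the original paper and come from tight clusters of nodes.

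## 1 Introduction

A node in a network may interact often because it is active or because it is close to many others. Latent space models (Hoff et al., 2002) distinguish these explanations by combining positions with node effects (Krivitsky et al., 2009). For time-stamped events, Jian et al. (2026) add constant activities to the moving positions of Rastelli and Corneli (2023). Their log-intensity is

$$
\eta_{ij}(t)=\beta_i+\beta_j-\|z_i(t)-z_j(t)\|^2,\qquad z_i(t)\in\mathbb R^2. \tag{1.1}
$$

For $n\ge7$, they show that two parameter values with the same law differ in at most four activities. Under three geometric conditions, they also prove identifiability and positive definiteness of the Fisher information.

These results give no rate. Since $\beta_i$ is constant and every event of node $i$ depends on it, one might expect the parametric rate, however flexible the trajectories are. We show that this fails, and we determine the correct rate in two regimes.

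Existing theory addresses neighboring problems. Ma et al. (2020) treat static networks and absorb $\|z_i\|^2$ into a degree parameter, so they need not separate it from $\beta_i$. He et al. (2025) take static positions and time-varying activities. They reach the oracle rate for the positions, up to logarithms, under an eigenvalue condition and with at most order $n$ periods. The bounds of MacDonald et al. (2025) for spline trajectories also involve the smallest eigenvalue of the configuration. Zhu (2019) studies the cost of dropping such conditions in factor models. Identifying a diagonal from a low-rank matrix goes back to Anderson and Rubin (1956), and the trajectories here are incidental parameters in the sense of Neyman and Scott (1948). We know of no published minimax rate for the activities in (1.1).

We make three contributions. Below, $\mu$ is the exposure per dyad, $K$ is the spline dimension, and all parameters are bounded.

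1. **Sharp rates for large networks.** For $1\le\mu\le n$ and $K\le\sqrt{n\mu}$, the minimax mean absolute error has order $\sqrt{K/(n\mu)}$. Hölder smoothness $s>1/4$ gives $(n\mu)^{-2s/(4s+1)}$. The lower bounds persist when seven known nodes secure the identifiability conditions with fixed margins.

2. **No gain from constant activity.** In that regime, an estimator using only one short window is rate-optimal. In the spline model, a constant activity is therefore as hard to estimate as the current value of a time-varying one.

3. **A quantitative form of the four-node theorem.** For fixed $n\ge11$ and $K\le\mu^{3/4}$, all but four activities can be estimated to within order $K^{1/3}/\sqrt\mu$. Neither the number four nor the rate can be improved.

Section 2 sets up the problem. Sections 3 and 4 treat large and fixed networks, and Section 5 concludes. Proofs are in the appendices.

## 2 The model and the estimation problem

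### 2.1 Data structure and notation

For $1\le i<j\le n$ we observe independent Poisson processes $N_{ij}$ on $[0,1]$ with intensities $\lambda_{ij}=\mu e^{\eta_{ij}}$. The known exposure $\mu$ represents the length of observation or the common level of activity. We write $z_i=(x_i,y_i)^\top$ and assume

$$
|\beta_i|\le1,\qquad \sup_t\|z_i(t)\|\le1. \tag{2.1}
$$

Each node takes part in order $n\mu$ events, so the parametric benchmark for $\beta_i$ is $(n\mu)^{-1/2}$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the operator, Frobenius and nuclear norms.

### 2.2 Parameter classes

Following Jian et al. (2026), we anchor the map by $z_1\equiv0$ and $y_2\equiv0$ and impose their three conditions.

- **(A1)** The coordinate $x_2$ never vanishes.
- **(A2)** At every time, some $y_i$ is nonzero.
- **(A3)** At some time, every line misses at least five nodes.

Let $\phi=(\phi_1,\dots,\phi_K)^\top$ be the clamped cubic B-spline basis on $M=K-3\ge1$ equal intervals. The class $\Theta_K$ consists of the anchored parameters satisfying (2.1) and (A1)–(A3) whose coordinate functions lie in the span of this basis.

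The class $\Theta^s$ replaces the spline requirement by a Hölder condition. With $p=\lceil s\rceil-1$, we require $\|z_i^{(p)}(t)-z_i^{(p)}(t')\|\le|t-t'|^{s-p}$.

Our upper bounds use neither the anchoring nor (A1)–(A3).

### 2.3 Error criteria

Let $e_1\ge\dots\ge e_n$ be the ordered errors $|\hat\beta_i-\beta_i|$, and let $\bar e$ be their mean. For any of these losses $e$, the minimax error is

$$
\mathcal R(e;\Theta)=\inf\Bigl\{x>0:\ \inf_{\hat\beta}\sup_{\Theta}\mathbb P(e>x)\le\tfrac14\Bigr\}.
$$

Estimators may be randomized. Constants depend only on the smoothness in Section 3 and Appendix A, and only on $n$ in Section 4 and Appendix B.

## 3 Large networks

**Proposition 3.1.** *Let $n$ exceed a sufficiently large constant, and let $1\le\mu\le n$.*

*(i) If $4\le K\le\sqrt{n\mu}$, then $\mathcal R(\bar e;\Theta_K)\asymp\sqrt{K/(n\mu)}$.*

*(ii) If $s>1/4$, then $\mathcal R(\bar e;\Theta^s)\asymp(n\mu)^{-2s/(4s+1)}$.*

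*Both lower bounds remain valid if seven nodes are known to have zero activity and to sit at the vertices of a fixed regular heptagon.*

Trajectories with bounded acceleration thus give the rate $(n\mu)^{-4/9}$. No finite smoothness gives the exponent $1/2$.

### 3.1 Hiding activity in polygon walks

Put $\alpha_i(t)=\beta_i-\|z_i(t)\|^2$, so that

$$
\eta_{ij}=\alpha_i+\alpha_j+2z_i^\top z_j. \tag{3.1}
$$

We vary $\beta_i$ while leaving the entire function $\alpha_i$ unchanged. Motion on circles would do this, but a nonconstant spline cannot stay on a circle. Polygons with equal sides serve instead.

Let $\psi_1,\dots,\psi_J$ be nonnegative functions summing to one. We require a partition of $[0,1]$ into intervals $I_1,\dots,I_{J-1}$, each of length at most $C/J$, such that only $\psi_\ell$ and $\psi_{\ell+1}$ can be nonzero on $I_\ell$.

- For $\Theta_K$, take $J=\lceil K/3\rceil$ and $\psi_\ell=\phi_{3\ell-2}+\phi_{3\ell-1}+\phi_{3\ell}$, omitting indices above $K$.
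- For $\Theta^s$, take $J=\lceil(n\mu)^{1/(4s+1)}\rceil$ and $\psi_\ell(t)=\psi((J-1)t-\ell+1)$. Here $\psi\ge0$ is smooth, is supported on $[-1,1]$, and has integer translates summing to one.

Place nodes $1,\dots,7$ on a regular heptagon with $z_1=0$ and $z_2=(1/4,0)^\top$, and give them zero activity. This ensures (A1)–(A3).

Each remaining node, called a *mover*, independently chooses with equal probabilities an equilateral triangle or a square. Both have side $\delta$ and center $0$. The mover then draws vertices $v_1,v_2,\dots$ as follows.

- On the triangle, the odd-indexed vertices are independent and uniform. Each even-indexed vertex is uniform among the vertices that differ from both its neighbors in the sequence.
- On the square, all vertices are independent. They are uniform on the ends of one diagonal for odd indices, and of the other diagonal for even indices.

Set $z_i=\sum_\ell v_\ell\psi_\ell$. Let $\beta_i$ be the squared circumradius, which is $\delta^2/3$ or $\delta^2/2$. Consecutive vertices are at distance $\delta$, so $v_\ell^\top v_{\ell+1}=\beta_i-\delta^2/2$. Hence

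$$
\alpha_i(t)=w(t):=\delta^2\sum_\ell\psi_\ell(t)\psi_{\ell+1}(t) \tag{3.2}
$$

for every mover, whatever its polygon and its walk.

Only the inner products in (3.1) now carry information about the activities. When $\delta^4$ is a small multiple of $J/(n\mu)$, they lie below the spectral noise level on every $I_\ell$. Appendix A.1 shows that pooling the intervals does not reveal the polygons either. It uses the second-moment method for mixtures (Ingster and Suslina, 2003), in the form familiar from spiked matrices (Perry et al., 2018).

### 3.2 Estimation from one window

The upper bound uses only the events in a window $[0,h]$, which we rescale to $[0,1]$. Put $m=\mu h$.

Fix a degree $p$. Let $\mathcal F$ be the set of symmetric $n\times n$ matrix polynomials $F$ of degree at most $2p$ whose Legendre coefficients have rank at most $R=4p+6$ and whose entries are bounded by $C_0$. The constant $C_0$ depends only on $p$. Define

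$$
\hat F\in\arg\min_{F\in\mathcal F}\sum_{i<j}\Bigl\{\frac1m\int e^{-F_{ij}}\,dN_{ij}+\int_0^1F_{ij}\Bigr\},
\qquad
\hat\beta_i=\frac12\int_0^1\hat F_{ii}. \tag{3.3}
$$

The criterion ignores the diagonal, which is controlled through the rank constraint. We use the Itakura–Saito loss in place of the likelihood because it makes the approximation bias quadratic.

**Proposition 3.2.** *Assume (2.1) and $n\mu h\ge\log^2n$. Suppose that on $[0,h]$ each $z_i$ is uniformly within $\gamma\le1$ of a polynomial of degree at most $p$. Then, with probability at least $3/4$, the estimator (3.3) satisfies*

$$
\bar e\le C_p\bigl\{(n\mu h)^{-1/2}+\gamma^2+n^{-1}\bigr\}.
$$

For $\Theta_K$, take $p=3$, $h=1/M$ and $\gamma=0$. For $\Theta^s$, take $h=(n\mu)^{-1/(4s+1)}$ and $\gamma=h^s$. In both cases $n\mu h\ge\sqrt{n\mu}$, and $n^{-1}$ is negligible because $\mu\le n$. This gives the upper bounds in Proposition 3.1.

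**Remark 3.1 (Time-varying activity).** Suppose that each $\beta_i(\cdot)$ is itself a cubic spline on the same knots, bounded by one. The proof still applies on each knot interval, and $\hat F_{ii}/2$ estimates the activity at any given time with the bound in Proposition 3.1(i). Knowing that activity is constant therefore does not improve the minimax rate.

## 4 Networks of fixed size

Event archives often contain few nodes and very many events. In that regime pooling over time does help, but only partly.

**Proposition 4.1.** *Fix $n\ge11$, and let $4\le K\le\mu^{3/4}$.*

*(i) For $1\le r\le4$, we have $\mathcal R(e_r;\Theta_K)\asymp1$.*

*(ii) For $5\le r<n/2$, we have $\mathcal R(e_r;\Theta_K)\asymp K^{1/3}/\sqrt\mu$.*

The exponent arises because the first two moments of the log-intensities can be matched exactly, while a cubic identity detects a shift in activity. Moment order also governs sample complexity in multi-reference alignment and other weak-signal models (Bandeira et al., 2017; Abbe et al., 2018; Balanov et al., 2026). Here the moments must be matched across all pairs of times within a spline space, and the resulting observations are dependent.

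### 4.1 Two priors with the same second moments

Let $B$ be the $K\times K$ matrix with entries $\mathbf 1\{|k-l|\le3\}$. Then $\|B\|\le7$ and $\phi(t)^\top B\phi(t)=1$. For $|\theta|\le\pi/6$, define

$$
P_\theta=(20I+B)\cos\theta-20I\sin\theta,\qquad
Q_\theta=(20I+B)\sin\theta+20I\cos\theta.
$$

Both matrices are banded and positive definite, and

$$
\partial_\theta P_\theta=-Q_\theta,\qquad\partial_\theta Q_\theta=P_\theta. \tag{4.1}
$$

For now, put nodes 1 and 2 at the origin with zero activity. For $i\ge3$, draw the spline coefficients of $x_i$ from $N(0,\delta^2P_\theta)$ and those of $y_i$ from $N(0,\delta^2Q_\theta)$, all independently. Give these nodes the activity

$$
\beta_\theta(t)=\delta^2\phi(t)^\top\bigl\{P_\theta+Q_\theta-\cos(\pi/6)(40I+B)\bigr\}\phi(t). \tag{4.2}
$$

At $\theta=\pm\pi/6$, this is the constant $\pm\delta^2/2$. Intermediate values of $\theta$ serve only to connect the two priors.

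Along this path, (4.2) preserves the means of the log-intensities and (4.1) preserves their covariances. Appendix B.1 shows that the squared total variation distance between the endpoints is at most $CK(\delta^4\mu/K)^3$. This is small when $\delta^2$ is a small multiple of $K^{1/3}/\sqrt\mu$.

### 4.2 A determinant estimator

Put $\sigma=\sqrt{M/\mu}$ and $\rho=\sigma M^{-1/6}$. Split the events uniformly at random into four independent samples. From sample $c$ and knot interval $k$, Lemma B.1 gives a nearly unbiased estimate $Y^{(c)}_{ijk}$ of $\eta_{ij}$ at the midpoint of the interval.

For a quadruple $S=(i_0,i_1,i_2,i_3)$ of distinct nodes and a symmetric array $D$ with zero diagonal, define

$$
\Gamma_S(D)=\tfrac12\bigl[D_{i_0i_u}+D_{i_0i_v}-D_{i_ui_v}\bigr]_{u,v=1}^3.
$$

For planar squared distances, this is a Gram matrix of rank at most two. Its determinant, which is proportional to the Cayley–Menger determinant, then vanishes. Adding $a_i+a_j$ to each off-diagonal $D_{ij}$ adds to $\Gamma_S(D)$ the matrix

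$$
A_S(a)=\operatorname{diag}(a_{i_1},a_{i_2},a_{i_3})+a_{i_0}\mathbf 1\mathbf 1^\top.
$$

For a candidate $b\in\mathbb R^n$, let $\Gamma_k^{(c)}(b)$ be $\Gamma_S$ applied to $D_{ij}=b_i+b_j-Y^{(c)}_{ijk}$. Let $\hat\Gamma_k(b)$ take its $c$th row from $\Gamma_k^{(c)}(b)$, for $c=1,2,3$. With $s_1\ge s_2\ge s_3$ denoting singular values, set

$$
T_S(b)=\sum_{k=1}^M\frac{\det\hat\Gamma_k(b)}{W(\Gamma_k^{(4)}(b))},
\qquad W(\Gamma)=\{\sigma+s_1(\Gamma)\}\{\sigma+s_2(\Gamma)\}.
$$

The weights keep the noise of order $\sigma$ whether the four nodes are spread out, collinear or coincident. For constants $\kappa_1,\kappa_2$ fixed in Appendix B.2, call $b$ *admissible* if

$$
T_S(b)\le\kappa_1\sigma\sqrt M<T_S(b')
\quad\text{for all }S\text{ and }b'\text{ with }A_S(b'-b)\succeq\kappa_2\rho I. \tag{4.3}
$$

The estimator is any admissible vector, or zero if there is none. Condition (4.3) is semialgebraic in $(b,Y)$, so a measurable choice exists. Building an estimator from tests follows Birgé (2006). González-Sanz et al. (2025) use debiased polynomial statistics to estimate algebraic sets.

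## 5 Conclusion

Identifiability and a positive definite Fisher information do not yield a uniform parametric rate for activity. Within the ranges of Propositions 3.1 and 4.1, the unavoidable factor is $K^{1/2}$ for large networks. It is $K^{1/3}$ for fixed networks once four nodes are set aside.

These are worst-case results. The hard configurations contain a tight cluster, and they do not contradict parametric asymptotics at a fixed regular parameter. Unlike Proposition 3.1, Proposition 4.1 uses (A1)–(A3) without uniform margins. Our estimators establish attainability, and we make no claim about their computational cost or about the risk of the penalized estimator of Jian et al. (2026). The transition between the two regimes remains open.

## Appendix A: Proofs for Section 3

### A.1 Proof of the lower bounds in Proposition 3.1

Use the prior of Section 3.1 with $\delta^4=\varepsilon J/(n\mu)$, where $\varepsilon$ is a small constant. In both cases $J\le\sqrt{n\mu}\le n$, and $\delta^2$ has the order of the claimed rate.

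The prior is supported on the required class. For $\Theta_K$ this is immediate. For $\Theta^s$, the Hölder seminorm of $z_i$ is at most $C\delta J^s\le C'\varepsilon^{1/4}\le1$.

Given the polygons, each mover satisfies $\mathbb Ez_i(t)=0$. Moreover, its pairs $(v_\ell,v_{\ell+1})$ are independent as $\ell$ ranges over one residue class modulo four.

**Step 1: linearization.** Let $\mathbb P$ be the joint law of the polygons and the data. Define $\mathbb P_*$ and $\tilde{\mathbb P}$ by replacing the intensity of each dyad containing a mover with, respectively,

$$
\lambda^*_{ij}=\mu e^{\alpha_i+\alpha_j},\qquad
\tilde\lambda_{ij}=\lambda_{ij}^*(1+2z_i^\top z_j).
$$

The latter is at least $\lambda^*_{ij}/2$ for small $\varepsilon$. By (3.2), the data are independent of the polygons under $\mathbb P_*$.

The Kullback–Leibler divergence between Poisson laws is at most $\int(\lambda-\tilde\lambda)^2/\tilde\lambda$. We have $|z_i^\top z_j|\le\delta^2$ for two movers and $|z_i^\top z_j|\le\delta$ for a mover and a fixed node. Convexity of the divergence gives

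$$
\mathrm{KL}(\mathbb P\,\|\,\tilde{\mathbb P})\le C\mu(n^2\delta^8+n\delta^4)
=C(\varepsilon^2J^2/\mu+\varepsilon J)\le C\varepsilon n. \tag{A.1}
$$

**Step 2: second moment.** Given the polygons, let $z'$ be an independent copy of $z$, and put $u_i=z_i\otimes z_i'\in\mathbb R^4$. The exponential formula for Poisson processes gives

$$
\mathbb E_*\Bigl(\frac{d\tilde{\mathbb P}}{d\mathbb P_*}\Bigr)^2=\mathbb Ee^{\Lambda},
\qquad \Lambda=4\sum\int_0^1\lambda^*_{ij}\,u_i^\top u_j\,dt.
$$

The sum runs over dyads containing a mover.

Let $U(t)$ be the sum of $u_i(t)$ over movers. Pairs of movers share the weight $\mu e^{2w(t)}$, and their inner products sum to at most $\|U\|^2/2$. The remaining dyads contribute at most $C\mu\|U\|$ to the integrand. Since $x\le\sqrt\varepsilon+x^2/\sqrt\varepsilon$,

$$
\Lambda\le C\sqrt\varepsilon\,\mu+\frac{C\mu}{\sqrt\varepsilon}\sum_\ell\int_{I_\ell}\|U(t)\|^2dt. \tag{A.2}
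$$

Condition on the polygons. Each coordinate of $U(t)$ is a sum of at most $n$ independent centered variables bounded by $\delta^2$. It is therefore sub-Gaussian with variance proxy $n\delta^4$, and

$$
\mathbb Ee^{x\|U(t)\|^2}\le e^{Cxn\delta^4}\quad\text{whenever }0\le xn\delta^4\le c.
$$

Apply Hölder's inequality to the four residue classes of $\ell$ in (A.2). Use independence within each class and Jensen's inequality on each $I_\ell$. The required value is $x=C\mu/(J\sqrt\varepsilon)$, for which $xn\delta^4=C\sqrt\varepsilon$. It follows that

$$
\log\mathbb Ee^\Lambda\le C\sqrt\varepsilon\,(\mu+J)\le C'\sqrt\varepsilon\,n. \tag{A.3}
$$

**Step 3: estimation.** Given any estimator, guess each mover's polygon by rounding $\hat\beta_i$ to the nearer of $\delta^2/3$ and $\delta^2/2$. Let $\mathcal A$ be the event that at least three quarters of the guesses are correct. A wrong guess requires an error of at least $\delta^2/12$. Thus $\bar e\le\delta^2/100$ implies $\mathcal A$ when $n\ge14$.

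Hoeffding's inequality gives $\mathbb P_*(\mathcal A)\le e^{-(n-7)/8}\le e^{-n/16}$. By Cauchy–Schwarz and (A.3), $\tilde{\mathbb P}(\mathcal A)\le e^{-n/40}$ for small $\varepsilon$. Data processing and (A.1) now give

$$
\mathbb P(\mathcal A)\le
\frac{\mathrm{KL}(\mathbb P\,\|\,\tilde{\mathbb P})+\log2}{\log\{1/\tilde{\mathbb P}(\mathcal A)\}}
\le40\Bigl(C\varepsilon+\frac{\log2}{n}\Bigr)<\frac12
$$

for small $\varepsilon$ and large $n$. Hence $\mathcal R\ge\delta^2/100$. ∎

### A.2 Proof of Proposition 3.2

Write $L_{\rm off}$ for a matrix $L$ with its diagonal set to zero.

**Lemma A.1.** *Let $L$ have rank at most $r$. Obtain $L'$ by setting to zero the $r$ diagonal entries largest in absolute value. Then $\|L'\|_*\le2\sqrt r\,\|L_{\rm off}\|_F$.*

*Proof.* The diagonal part of $L$ is at Frobenius distance $\|L_{\rm off}\|_F$ from a matrix of rank at most $r$. By the Eckart–Young theorem, the squares of its remaining entries sum to at most $\|L_{\rm off}\|_F^2$. Thus $\|L'\|_F^2\le2\|L_{\rm off}\|_F^2$, and $L'$ has rank at most $2r$. ∎

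Two consequences will be used. For every $X$ with zero diagonal,

$$
|\langle X,L\rangle|\le2\sqrt r\,\|X\|\,\|L_{\rm off}\|_F,
\qquad
\sum_i|L_{ii}|\le r\max_i|L_{ii}|+2\sqrt r\,\|L_{\rm off}\|_F. \tag{A.4}
$$

**Step 1: approximation.** Work on the rescaled window, and extend (1.1) to the diagonal by $\eta_{ii}=2\beta_i$. Write $z_i=\pi_i+\Delta_i$, where $\pi_i$ is a polynomial of degree at most $p$ and $\|\Delta_i\|\le\gamma$.

Let $\Pi$ be the $L^2[0,1]$ projection onto polynomials of degree at most $2p$. It is also bounded in the supremum norm. Let $g_0=1,g_1,\dots,g_{2p}$ be the orthonormal Legendre basis, and define

$$
F^\circ_{ij}=\Pi\bigl(\eta_{ij}+\|\Delta_i-\Delta_j\|^2\bigr).
$$

Then $F^\circ_{ii}=2\beta_i$. The function being projected has the form

$$
f_i+f_j+2\pi_i^\top z_j+2\Delta_i^\top\pi_j.
$$

Expanding $\pi_i$ and $\pi_j$ in monomials shows that each Legendre coefficient of $F^\circ$ has rank at most $2+4(p+1)=R$. Hence $F^\circ\in\mathcal F$ for a suitable $C_0$.

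Put $\zeta_{ij}=\eta_{ij}-F^\circ_{ij}$. Since $\eta_{ij}$ is within $C\gamma$ of a polynomial of degree at most $2p$, and by the definition of $F^\circ$,

$$
|\zeta_{ij}|\le C\gamma,\qquad
\Bigl|\int f\zeta_{ij}\Bigr|\le4\gamma^2\int|f|\quad\text{for }\deg f\le2p. \tag{A.5}
$$

**Step 2: the expected criterion.** For $F=F^\circ+U\in\mathcal F$, put $|U|_2^2=\sum_{i<j}\int U_{ij}^2$. The expected criterion in (3.3) at $F$, minus its value at $F^\circ$, equals

$$
\sum_{i<j}\int\bigl\{e^{\zeta_{ij}}(e^{-U_{ij}}-1+U_{ij})+U_{ij}(1-e^{\zeta_{ij}})\bigr\}
\ \ge\ c|U|_2^2-Cn\gamma^2|U|_2. \tag{A.6}
$$

The inequality uses $|U_{ij}|\le2C_0$, the expansion $1-e^\zeta=-\zeta+O(\gamma^2)$, and (A.5).

**Step 3: fluctuations.** The centered part of the same difference is

$$
\nu(U)=\frac1m\sum_{i<j}\int e^{-F^\circ_{ij}}(e^{-U_{ij}}-1)\,(dN_{ij}-me^{\eta_{ij}}dt).
$$

Symmetrize with an independent copy of the data. This produces a Poisson process of twice the intensity whose events carry independent signs.

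Conditionally on the events, apply the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12). It removes maps that vanish at zero and are $C$-Lipschitz, at the cost of a factor $2C$. The integrand is thereby replaced by $U_{ij}$.

Let $X_a$ be the symmetric matrix with zero diagonal whose $(i,j)$ entry is the signed sum of $g_a$ over the events of that dyad. The Legendre coefficients of $U$ have rank at most $2R$, so (A.4) gives

$$
\mathbb E\sup_{|U|_2\le x}|\nu(U)|\le\frac{Cx}{m}\sum_{a=0}^{2p}\mathbb E\|X_a\|.
$$

Replacing the signs by standard normal variables costs a constant factor. Given the events, the entries of $X_a$ above the diagonal are then independent and normal. Their variances satisfy $b_{ij}^2\le Cn_{ij}$, where $n_{ij}$ is the event count. Theorem 1.1 of Bandeira and van Handel (2016) bounds the expected norm of such a matrix by

$$
C\Bigl\{\max_i\Bigl(\sum_jb_{ij}^2\Bigr)^{1/2}+\max_{ij}|b_{ij}|\sqrt{\log n}\Bigr\}.
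$$

Poisson tail bounds give $\mathbb E\max_i\sum_jn_{ij}\le C(nm+\log n)$ and $\mathbb E\max_{ij}n_{ij}\le C(m+\log n)$. Since $nm\ge\log^2n$, we obtain $\mathbb E\|X_a\|\le C\sqrt{nm}$. Therefore

$$
\mathbb E\sup_{|U|_2\le x}|\nu(U)|\le Cx\sqrt{n/m}. \tag{A.7}
$$

**Step 4: conclusion.** Let $\hat U=\hat F-F^\circ$, and take $x\ge C'n\gamma^2$ with $C'$ large. If $2^jx<|\hat U|_2\le2^{j+1}x$, then (A.6) and the minimality of $\hat F$ force $|\nu(\hat U)|\ge c4^jx^2/2$. Markov's inequality and (A.7), summed over $j\ge0$, give

$$
\mathbb P(|\hat U|_2>x)\le C\sqrt{n/m}\,/x.
$$

Thus $|\hat U|_2\le C(\sqrt{n/m}+n\gamma^2)$ with probability at least $3/4$.

The matrix $\int\hat U$ has rank at most $2R$, bounded entries, and diagonal $2(\hat\beta-\beta)$. The second inequality in (A.4) gives $n\bar e\le C(1+|\hat U|_2)$, which proves the proposition.

For Remark 3.1, note that $F^\circ=\eta$ on a knot interval. Apply (A.4) to $\hat U(t)$, whose rank is at most $14R$ and whose off-diagonal norm is at most $C|\hat U|_2$. ∎

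## Appendix B: Proofs for Section 4

### B.1 Proof of the lower bound in Proposition 4.1(ii)

Use the priors of Section 4.1 with $\delta^2=\varepsilon K^{1/3}/\sqrt\mu$, and put $m=\mu/M\ge1$. Relative to intensity $\mu$ on every dyad, the likelihood is

$$
L(\eta)=\exp\sum_{i<j}\Bigl\{\int\eta_{ij}\,dN_{ij}-\mu\int(e^{\eta_{ij}}-1)\Bigr\}.
$$

Let $q_\theta$ be its average over the Gaussian coefficients. We write $D^rL$ for directional derivatives with respect to $\eta$. Since $\eta$ is bounded above, for fixed data all derivatives of $L$ in the coefficients grow at most polynomially. This justifies the differentiations below.

**Step 1: the first-order terms cancel.** For a centered Gaussian vector with covariance $\Sigma_\theta$, the Gaussian interpolation formula reads

$$
\partial_\theta\mathbb EF=\tfrac12\sum_{k,l}(\partial_\theta\Sigma_\theta)_{kl}\,\mathbb E\,\partial_k\partial_lF.
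$$

Write $c^x_{ik},c^y_{ik}$ for the spline coefficients. Put $X_{iju}=c^x_{iu}-c^x_{ju}$ and $Z_{iju}=c^y_{iu}-c^y_{ju}$. Let $f_{ijku}$ equal $\phi_k\phi_u$ on the dyad $\{i,j\}$ and zero elsewhere, and let $\mathbf 1_i$ indicate the dyads containing $i$. Then

$$
h^x_{ik}:=\frac{\partial\eta}{\partial c^x_{ik}}=-2\sum_{j\ne i}\sum_uX_{iju}f_{ijku},
\qquad
\frac{\partial^2L}{\partial c^x_{ik}\partial c^x_{il}}
=DL[-2\phi_k\phi_l\mathbf 1_i]+D^2L[h^x_{ik},h^x_{il}].
$$

The same formulas hold for $y$, with $Z$ in place of $X$.

Including the dependence of the activity on $\theta$, the terms in $DL$ have total direction

$$
\sum_{i\ge3}\mathbf 1_i\bigl\{\partial_\theta\beta_\theta-\delta^2\phi^\top\partial_\theta(P_\theta+Q_\theta)\phi\bigr\}=0
$$

by (4.2). Suppressing $\theta$ and using (4.1), we are left with

$$
\partial_\theta q_\theta=2\delta^2\sum_{i\ge3}\sum_{j,j'\ne i}\sum_{k,l,u,v}
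\mathbb E\Bigl[\bigl(P_{kl}Z_{iju}Z_{ij'v}-Q_{kl}X_{iju}X_{ij'v}\bigr)D^2L[f_{ijku},f_{ij'lv}]\Bigr]. \tag{B.1}
$$

**Step 2: the second-order terms cancel.** The expectation of the factor in parentheses is

$$
\delta^2\bigl(1+\mathbf 1\{j=j'\ge3\}\bigr)(P_{kl}Q_{uv}-Q_{kl}P_{uv}).
$$

It changes sign when $(k,l)$ and $(u,v)$ are exchanged, while $D^2L[f_{ijku},f_{ij'lv}]$ is unchanged. Its contribution to (B.1) therefore vanishes, and we may center both products.

For centered linear forms $X,X'$ in independent or correlated Gaussian coefficients $c_a$, integration by parts gives

$$
\mathbb E\bigl[(XX'-\mathbb EXX')F\bigr]=\sum_a\operatorname{Cov}(X',c_a)\,\mathbb E[X\,\partial_{c_a}F].
$$

Apply this with $F=D^2L[f_{ijku},f_{ij'lv}]$. We obtain $\partial_\theta q_\theta=\mathbb E[L\sum_kV_k]$, where each $V_k$ is a sum of terms of the form

$$
O(\delta^4)\,\xi\;D^3L[f,f',h]/L. \tag{B.2}
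$$

Here the factor $O(\delta^4)$ is deterministic, $\xi$ is one of the $X_{iju}$ or $Z_{iju}$, and $|f|,|f'|\le1$. The direction $h$ is one of the $h^x_{i'v'}$ or $h^y_{i'v'}$.

The matrices $P,Q$ are banded, and $\phi_k\phi_u=0$ for $|k-u|>3$. Hence each $V_k$ has a bounded number of terms, and all its directions are supported within $C$ knot intervals of the support of $\phi_k$. Also, $\xi$ and $\sup|h|$ have fourth moments at most $C\delta^4$.

**Step 3: the third-order terms.** Put $\langle f\rangle=\sum_{i<j}\int f_{ij}\lambda_{ij}$ and $I_f=\sum_{i<j}\int f_{ij}\,dN_{ij}-\langle f\rangle$. Direct differentiation gives

$$
D^3L[f,f',h]/L=I_fI_{f'}I_h-\langle ff'\rangle I_h-\langle fh\rangle I_{f'}-\langle f'h\rangle I_f-\langle ff'h\rangle.
$$

Now draw the data from $\eta$, and condition on the coefficients. This expression has mean zero, because $\mathbb E(I_fI_{f'}I_h)=\langle ff'h\rangle$. The total intensity on the relevant support is at most $Cm$, so its second moment is at most $Cm^3\sup|h|^2$.

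By (B.2), $\mathbb EV_k^2\le C\delta^{12}m^3$. When $|k-k'|>C$, the variables $V_k$ and $V_{k'}$ use disjoint parts of the data. They are then conditionally independent and centered. Consequently

$$
\|\partial_\theta q_\theta\|_{L^1}\le\mathbb E\Bigl|\sum_kV_k\Bigr|\le C(K\delta^{12}m^3)^{1/2}\le C'\varepsilon^3.
$$

Integrating over $\theta$ bounds the total variation distance between the two endpoint mixtures by $C\varepsilon^3$.

**Step 4: restriction to $\Theta_K$.** We have $\delta^2\le\varepsilon K^{-1/3}$. The probability that some coefficient exceeds $1/2$ in absolute value is at most $4nK\exp(-cK^{1/3}/\varepsilon)$. This tends to zero with $\varepsilon$, uniformly in $K$. Condition both priors on the complementary event, on which (2.1) holds.

Next, move node 2 an arbitrarily small distance along the $x$-axis. This changes the data laws arbitrarily little and gives (A1). Almost surely, the independent Gaussian splines $y_3$ and $y_4$ have no common zero, and no three nodes are collinear at time zero. Thus (A2) and (A3) hold.

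For small $\varepsilon$, we now have two priors on $\Theta_K$ whose mixtures are within $1/4$ in total variation. Their activities differ by $\delta^2$ in $n-2$ coordinates. Since $2(r-1)<n-2$, no estimate can satisfy $e_r\le\delta^2/3$ for both activity vectors. Under one of the priors, therefore, $\mathbb P(e_r>\delta^2/3)\ge3/8$. ∎

### B.2 Proof of the upper bound in Proposition 4.1(ii)

The assumption $K\le\mu^{3/4}$ gives $\sigma\le1$ and

$$
\sigma^4\le\sigma/\sqrt M=\rho^3/\sigma^2\le\rho\le\sigma. \tag{B.3}
$$

**Lemma B.1.** *From one sample on one dyad and one knot interval, there is an estimate $Y$ of the midpoint log-intensity with bias at most $C\sigma^4$ and with $\mathbb E|Y-\mathbb EY|^q\le C_q\sigma^q$ for every $q\ge1$.*

*Proof.* Rescale the interval to $[0,1]$. The intensity is $e^{\eta}/(4\sigma^2)$, where $\eta$ is a polynomial of degree at most six and $|\eta|\le6$. The vector $V=4\sigma^2\int(1,t,\dots,t^6)^\top dN$ has mean

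$$
\Psi(\eta)=\int_0^1(1,t,\dots,t^6)^\top e^{\eta(t)}dt,
$$

and its cumulants of order $j$ are $O(\sigma^{2j-2})$.

As a function of the coefficients of $\eta$, the map $\Psi$ is the gradient of a function with positive definite Hessian. It is thus a diffeomorphism onto an open set. Choose a smooth, compactly supported $g$ with $g(\Psi(\eta))=\eta(1/2)$ on the compact set of possible $\eta$. Taylor expansion to fourth order gives

$$
\mathbb Eg(V)=\eta(1/2)+\sigma^2g_1(\Psi(\eta))+O(\sigma^4),
$$

where $g_1$ may also be chosen smooth and compactly supported. Since $\mathbb Eg_1(V)=g_1(\Psi(\eta))+O(\sigma^2)$, the estimate $Y=g(V)-\sigma^2g_1(V)$ has the stated bias. It is a Lipschitz function of $V$, which gives the moment bounds. ∎

**Step 1: decomposition.** Fix $S$. By Lemma B.1 and (B.3),

$$
\Gamma_k^{(c)}(b)=\bar\Gamma_k(b)+E_k^{(c)},\qquad
\bar\Gamma_k(b)=G_k+A_S(b-\beta)+\Delta_k.
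$$

Here $G_k\succeq0$ has rank at most two, and the bias $\Delta_k$ is symmetric with $\|\Delta_k\|\le C_1\sigma/\sqrt M$. The $E_k^{(c)}$ are independent, centered and free of $b$. Each $\|E_k^{(c)}\|/\sigma$ has bounded moments of every order.

Put $\omega_k=(1+\|E_k^{(4)}\|/\sigma)^2$. Weyl's inequality gives, for every $b$,

$$
\omega_k^{-1}\le W(\bar\Gamma_k(b))/W(\Gamma^{(4)}_k(b))\le\omega_k. \tag{B.4}
$$

Write

$$
T_S(b)=\sum_k\frac{\det\bar\Gamma_k(b)}{W(\Gamma_k^{(4)}(b))}+H_S(b),
\qquad
H_S(b)=\sum_k\frac{\det\hat\Gamma_k(b)-\det\bar\Gamma_k(b)}{W(\Gamma_k^{(4)}(b))}.
$$

The three rows of $\hat\Gamma_k$ and the denominator come from independent samples. By multilinearity of the determinant, every summand of $H_S(b)$ is centered.

**Step 2: uniform control of the noise.** For $3\times3$ matrices, the singular value decomposition of $\Gamma$ gives

$$
|\det(\Gamma+E)-\det\Gamma|
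\le C\bigl(s_1s_2\|E\|+s_1\|E\|^2+\|E\|^3\bigr)
\le C'\sigma W(\Gamma)(1+\|E\|/\sigma)^3.
$$

Together with (B.4), this bounds the summands of $H_S$ by envelopes $F_k$ that are free of $b$ and satisfy $\mathbb EF_k^2\le C\sigma^2$.

Each summand is one fixed semialgebraic function of $b-\beta$, $G_k+\Delta_k$, the noise matrices and $\sigma$. A semialgebraic family of sets has finite Vapnik–Chervonenkis dimension (van den Dries, 1998, Chapter 5). The class indexed by $b$ therefore has bounded pseudodimension.

For such a class and independent centered summands, the expected supremum of the absolute sum is at most $C(\sum_k\mathbb EF_k^2)^{1/2}$. Identical distributions are not required (Pollard, 1990, Sections 4 and 7). By Markov's inequality and a union bound, there is a constant $C_2$ such that, with probability at least $3/4$,

$$
\sup_b|H_S(b)|\le C_2\sigma\sqrt M
\quad\text{and}\quad
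\sum_k\omega_k\le C_2M\qquad\text{for all }S. \tag{B.5}
$$

We work on this event from now on.

**Step 3: the true vector is admissible.** At $b=\beta$,

$$
|\det\bar\Gamma_k|/W(\bar\Gamma_k)\le s_3(\bar\Gamma_k)\le C_1\sigma/\sqrt M.
$$

By (B.4) and (B.5), $T_S(\beta)\le\kappa_1\sigma\sqrt M$ with $\kappa_1=(C_1+1)C_2$.

Now let $A_S(b'-\beta)\succeq\kappa_2\rho I$, where $\kappa_2\ge2C_1+2$. All eigenvalues of $\bar\Gamma_k(b')$ are at least $\kappa_2\rho/2\ge\rho$. Hence, by (B.3),

$$
\frac{\det\bar\Gamma_k(b')}{W(\bar\Gamma_k(b'))}
\ge\frac{\kappa_2\rho}{2}\Bigl(\frac{\rho}{\sigma+\rho}\Bigr)^2
\ge\frac{\kappa_2\sigma}{8\sqrt M}.
$$

Cauchy–Schwarz gives $\sum_k\omega_k^{-1}\ge M/C_2$, so

$$
T_S(b')\ge\{\kappa_2/(8C_2)-C_2\}\sigma\sqrt M.
$$

For large $\kappa_2$, this exceeds $\kappa_1\sigma\sqrt M$. Thus $\beta$ is admissible, and so is $\hat\beta$ by its definition.

**Step 4: counting the large errors.** Put $a=\hat\beta-\beta$ and $x=\kappa_2\rho$. If $A_S(a)\succeq xI$, admissibility of $\beta$ gives $T_S(\hat\beta)>\kappa_1\sigma\sqrt M$, which contradicts admissibility of $\hat\beta$. Exchanging the two vectors rules out $A_S(-a)\succeq xI$.

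Suppose that five coordinates satisfy $|a_i|>4x$. After changing the sign of $a$ if necessary, three of them satisfy $a_i>4x$. Use these three as $i_1,i_2,i_3$.

- If some other coordinate is at least $-x$, use it as $i_0$. Then $A_S(a)\succeq(4x-3x)I=xI$.
- Otherwise, at least four coordinates are below $-x$. Any four of them give $A_S(-a)\succeq xI$.

Both cases are impossible. Hence $e_r\le e_5\le4\kappa_2\rho\le CK^{1/3}/\sqrt\mu$ for all $r\ge5$. ∎

### B.3 Proof of Proposition 4.1(i)

The estimator $\hat\beta=0$ gives the upper bound. For the lower bound, take $u\in[1/3,2/3]$ and the stationary positions

$$
z_3=(u,0)^\top,\quad z_4=\bigl(\tfrac1{4u},0\bigr)^\top,\quad
z_5=(0,u)^\top,\quad z_6=\bigl(0,\tfrac1{4u}\bigr)^\top,
$$

with all other nodes at the origin. Set $\beta_i=\|z_i\|^2$. By (3.1), $\eta_{ij}=2z_i^\top z_j$ for $i\ne j$, and this does not depend on $u$.

Choose nine distinct values of $u$. For some absolute $c>0$, the nine resulting values of each of $\beta_3,\dots,\beta_6$ are more than $2c$ apart. The event $e_4\le c$ requires at least one of these four coordinates to be estimated within $c$. Any given estimate can achieve this for at most four of the nine values. Since the nine data laws coincide, the average of $\mathbb P(e_4>c)$ over them is at least $5/9$.

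Finally, move the nodes arbitrarily slightly into general position, preserving the anchoring and the activities. The nine parameters then belong to $\Theta_K$, and the average probability still exceeds $1/4$. Since $e_r\ge e_4$ for $r\le4$, the result follows. ∎
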